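# Sharp Minimax Rates for Semiparametric Spatial Point Processes with a Categorical Target Covariate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study estimation of the scalar effect of a $K$-level target covariate in a Poisson spatial point process. The intensity also depends, through a known link, on an unknown $s$-Hölder function of $q$ nuisance covariates. We assume that the covariates have a density bounded above and below. We also impose a nondegeneracy condition, which covers power, logistic and softplus links on suitable parameter sets and excludes the log-linear link. On a window of area $n$, the root-$n$ rate is uniformly attainable if and only if $s\ge q/(2K)$. Below this threshold and for $s\le1$, the minimax rate is $n^{-2Ks/(q+2Ks)}$ for every even $K$ and $n^{-(2K-1)s/(q+2(K-1)s)}$ for every odd $K$, with no logarithmic factors. This determines the rate at every smoothness when $q\le 2K$. In the remaining range $1<s<q/(2K)$ we give lower bounds only. For even $K\ge4$, they show that the formula above fails there.

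Keywords: Inhomogeneous Poisson processes, minimax lower bound, moment matching, nonlinear link, thinning.

## 1 Introduction

Maps of soil type or land use divide a region into a few classes. A common task is to measure how the class affects the occurrence of events after adjusting for other spatial covariates. For parametric intensities this can be done at rate $n^{-1/2}$, where $n$ is the area of the window [Rathbun and Cressie, 1994, Waagepetersen and Guan, 2009]. Lin and Kang [2024] allowed a nonparametric adjustment and a general link. For Poisson processes they derived an efficiency bound, and they attained it by cross-fitting under a uniform nuisance rate of $o_p(n^{-1/4})$. For an $s$-Hölder function of $q$ covariates, the usual nonparametric rate meets this requirement only if $s>q/2$.

This paper asks how far the requirement can be relaxed, and what accuracy remains once root-$n$ estimation is lost. We take their model with a scalar parameter and a target covariate $y(\mathbf u)\in\{1,\dots,K\}$:
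$$\lambda(\mathbf u;\theta,\eta)=\Psi_{y(\mathbf u)}\big(\theta,\eta(z(\mathbf u))\big).\tag{1}$$
Let $k=2\lfloor K/2\rfloor$ be the largest even integer not exceeding $K$, and put
$$\rho=\min\Big\{\frac12,\ \frac{(K+k)s}{q+2ks}\Big\}.\tag{2}$$
For a Poisson process with a nondegenerate link and a covariate density bounded above and below, we show that no estimator has worst-case error of smaller order than $n^{-\rho}$. We attain this rate when $s\le1$ or $s\ge q/(2K)$. The efficiency bound is finite throughout, so it does not reveal the obstruction.

That a finite efficiency bound can be unattainable goes back to Ritov and Bickel [1990]. For $K=2$, the exponent $4s/(q+4s)$ is the classical one for integral functionals [Bickel and Ritov, 1988, Birgé and Massart, 1995, Kerkyacharian and Picard, 1996], and we claim no novelty for it. The work closest in technique concerns the error variance in random-design regression [Shen et al., 2020, Aronow and Lopatto, 2026, Dobriban et al., 2026], which is also a second-order problem. Higher-order bias bounds are available from projected scores (Section 2.2) and for residual cumulants [Jin et al., 2025]. To our knowledge, the sharp rates in model (1) are new for every $K\ge3$.

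The main difficulty is the lower bound. For odd $K$, our least favorable nuisance function oscillates on about $\log n$ coupled scales. In addition, a general link has no translation structure, so matching the moments of an additive perturbation does not suffice. We reduce the problem, for all nondegenerate links at once, to the construction of certain kernels that do not involve the link. We then construct kernels of every order. Table 1 summarizes the results.

| Smoothness | $K$ | Minimax root mean square error | Lower bound | Upper bound |
|---|---|---|---|---|
| $s\ge q/(2K)$ | any | $n^{-1/2}$ | ✓ | ✓ |
| $s<q/(2K)$, $s\le1$ | even | $n^{-2Ks/(q+2Ks)}$ | ✓ | ✓ |
| $s<q/(2K)$, $s\le1$ | odd | $n^{-(2K-1)s/(q+2(K-1)s)}$ | ✓ | ✓ |
| $1<s<q/(2K)$ | any | at least $n^{-\rho}$, and polynomially larger for even $K\ge4$ | ✓ | ? |

Table 1: Results for Poisson processes under Assumptions 1 and 2. The last row is empty when $q\le2K$.

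## 2 Point Processes with a Categorical Target Covariate

### 2.1 Setup

Let $X$ be a Poisson process with intensity (1) on a window $A_n\subset\mathbb R^2$ of area $n$. The maps $y:A_n\to\{1,\dots,K\}$, with $K\ge2$, and $z:A_n\to[0,1]^q$ are known on the whole window.

Let $\Theta$ and $\Gamma$ be compact intervals with nonempty interior. For $s>0$, let $[f]_s$ be the largest Hölder constant, with exponent $s-\lceil s\rceil+1$, of the derivatives of $f$ of order $\lceil s\rceil-1$. Let $\|f\|_s$ be $[f]_s$ plus the supremum norms of $f$ and of its derivatives up to that order. For fixed $L>0$, the parameters range over $\theta\in\Theta$ and
$$\mathcal H_s=\{\eta:[0,1]^q\to\Gamma,\ [\eta]_s\le L\}.$$
The minimax risk is
$$R_n=\inf_{\hat\theta}\ \sup_{\theta\in\Theta,\,\eta\in\mathcal H_s}\big\{\mathbb E(\hat\theta-\theta)^2\big\}^{1/2}.$$
Distances in $\mathbb R^q$ are measured in the maximum norm. The positive constants $c,C$ do not depend on $n,\theta,\eta$ and may change from line to line.

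**Assumption 1** (Covariates). The push-forward of Lebesgue measure on $A_n$ under $(y,z)$ has density $nf_n(y,z)$, where $0<c_f\le f_n\le C_f<\infty$.

No smoothness of $f_n$ is needed. If $z$ is a Lipschitz map on the plane, such a density can exist only for $q\le2$. The condition $q\le2K$ is then automatic.

### 2.2 Review: Projected Scores and Close Pairs

Projecting a score off several derivatives of the likelihood in the nuisance parameter makes it insensitive to that parameter to higher order [Waterman and Lindsay, 1996, Bonhomme et al., 2024]; see also Mackey et al. [2018]. With orthogonality of order $K-1$ and a first-step error of $n^{-s/(2s+q)}$, the resulting bias bound is $n^{-Ks/(2s+q)}$. Equation (3) below shows that this approach stops there, because projecting off $K$ derivatives leaves zero.

A second approach compares observations whose covariates are unusually close [Müller et al., 2003, Shen et al., 2020]. Among $n$ random points, about $nh^q$ pairs lie within a fraction $h$ of the typical spacing. A statistic based on those pairs has standard error $(nh^q)^{-1/2}$, and its bias decreases with $h$. Our estimator combines the two approaches.

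### 2.3 Nondegenerate Links

Write $\Psi(\theta,\gamma)=(\Psi_1,\dots,\Psi_K)^\top$, where $\gamma$ stands for a value of $\eta$.

**Assumption 2** (Link).

1. *(Smoothness)* $\Psi$ has positive entries and is infinitely differentiable on a neighborhood of $\Theta\times\Gamma$.
2. *(Identification)* On $\Theta\times\Gamma$, the map $\Psi$ is injective and $\partial_\gamma\Psi_1\ne0$.
3. *(Nondegeneracy)* On $\Theta\times\Gamma$,
$$\det(\partial_\gamma\Psi,\dots,\partial_\gamma^{K}\Psi)\ne0,\qquad\det(\partial_\gamma\Psi,\dots,\partial_\gamma^{K-1}\Psi,\partial_\theta\Psi)\ne0.$$

Section 5 gives examples. By Cramer's rule,
$$\partial_\theta\Psi=\sum_{j=1}^Ka_j(\theta,\gamma)\,\partial_\gamma^j\Psi,\qquad a_K\ne0.\tag{3}$$
Informally, a change in $\theta$ resembles a change in the first $K$ local moments of $\eta$. The vectors $\partial_\theta\Psi$ and $\partial_\gamma\Psi$ are linearly independent, so the efficient information of Lin and Kang [2024] is of order $n$.

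## 3 Estimation with Close Pairs

### 3.1 Overview

In this section and in Appendix A we use $\Psi_1(\theta,\gamma)$ as the nuisance coordinate, so that $\Psi_1(\theta,\gamma)=\gamma$. This changes the Hölder radius by a constant and replaces $\Theta\times\Gamma$ by a compact set $\mathcal D$. By the chain rule, both determinants remain nonzero. Put $\bar\Psi=(1,\Psi^\top)^\top$, $\beta=\min(s,1)/(5q)$ and $M=\lceil1/\beta\rceil$.

**Algorithm 1** Iterated estimation with close pairs

- **Require:** The process $X$, the covariate maps, and a smoothness $s$ with $s\le1$ or $s\ge q/(2K)$.
- **Step 1:** Thin $X$ into $V=1+M(M+1)$ folds. Compute the pilot estimates $\vartheta_0$ and $\tilde\lambda$ from the first fold.
- **Step 2:** For $i=1,\dots,M$, compute $U(\vartheta_{i-1})$ in (7) from $M+1$ unused folds. Let $\vartheta_i$ be the point of $\Theta\cap[\vartheta_0-n^{-\beta/2},\vartheta_0+n^{-\beta/2}]$ nearest to $\vartheta_{i-1}+U(\vartheta_{i-1})$.
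- **Return** $\hat\theta=\vartheta_M$.

### 3.2 Details of the First Step: Thinning and Pilot Estimates

Keep a point $\mathbf u$ with probability $c_f/f_n(y(\mathbf u),z(\mathbf u))$. As in Lin and Kang [2024], assign each retained point to a uniformly chosen fold. Within a fold, the $z$-values of the points of level $y$ form a Poisson process $X_y$ with intensity $\nu\Psi_y(\theta,\eta(z))$, where $\nu=c_fn/V$. All these processes are independent. Each fold gives a vector measure
$$\hat\Lambda(dz)=\big(dz,\ X_1(dz)/\nu,\ \dots,\ X_K(dz)/\nu\big)^\top$$
with mean $\bar\Psi(\theta,\eta(z))\,dz$.

Let $\tilde\lambda(z)$ be the histogram estimate of $\Psi(\theta,\eta(z))$ on a grid of about $\sqrt n$ equal cubes. Let $\vartheta_0$ be the $\theta$-coordinate of a point of $\mathcal D$ whose image under $\Psi$ is nearest to $\tilde\lambda(0)$.

### 3.3 Details of the Second Step: A Bilinear Estimating Function

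The following forms take the place of powers of pairwise differences.

**Proposition 1.** *Suppose Assumption 2 holds. There are smooth, compactly supported matrix functions $B_1,B_2$ on $\mathbb R^2$ with the following property. Let $(\theta,\gamma),(\theta,\gamma')\in\mathcal D$, $e=|\theta-\vartheta|\le c$ and $|\gamma-g|\le\delta\le c$. Then*
$$\big|\bar\Psi(\theta,\gamma)^\top B_1(\vartheta,g)\bar\Psi(\theta,\gamma')-(\theta-\vartheta)\big|\le C\{e(e+\delta)+\delta^K\}.\tag{4}$$
*If also $|\gamma-\gamma'|\le\epsilon$ with $\delta^2\le\epsilon\le\delta$, then*
$$\big|\bar\Psi(\theta,\gamma)^\top B_2(\vartheta,g)\bar\Psi(\theta,\gamma')-(\theta-\vartheta)\big|\le C\{e(e+\delta)+\delta^{K-k}\epsilon^k\}.\tag{5}$$

For even $K$, the form $B_2$ imitates $(\gamma-\gamma')^K$. For odd $K$ that expression is antisymmetric, and the contributions of $\theta$ from the two points cancel. One factor must then be replaced by $\gamma+\gamma'-2g$, which does not shrink as the pair becomes closer. Theorem 4.1 shows that triples and larger groups cannot recover this loss.

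If $s\ge q/(2K)$, set $B=B_1$ and $h=1$. Otherwise set $B=B_2$ and choose $h$, the reciprocal of an integer, with
$$h\asymp n^{-(q-2Ks)/\{q(q+2ks)\}}.\tag{6}$$
Partition $[0,1]^q$ into $m_1\asymp n$ equal cubes $I$. Split each of these into $h^{-q}$ equal cubes $J$, and let $m=m_1h^{-q}$.

Let $\Pi$ be the kernel of the $L^2$ projection onto functions that are polynomials of degree less than $s$ on each $I$. Let $\bar\eta$ be the projection of $\eta$. Each fold gives an unbiased estimate $\hat\eta(z)=\nu^{-1}\int\Pi(z,z')X_1(dz')$ of $\bar\eta(z)$. Let $g_I$ be the first entry of $\tilde\lambda$ at the center of $I$. With $\hat\eta^{(1)},\dots,\hat\eta^{(M-1)},\hat\Lambda,\hat\Lambda'$ taken from different folds, define
$$\hat B(z)=\sum_{i=0}^{M-1}\frac{\partial_g^iB(\vartheta,g_I)}{i!}\prod_{l=1}^i\{\hat\eta^{(l)}(z)-g_I\},\qquad z\in I,$$
$$U(\vartheta)=m\sum_J\int_J\hat\Lambda(dz)^\top\hat B(z)\,\hat\Lambda'(J).\tag{7}$$
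Unbiased estimation of the terms of a Taylor expansion is a standard device [Robins et al., 2008, Koltchinskii and Li, 2023]. Here it lets us center at $\bar\eta$, although each $I$ contains only $O(1)$ points on average.

## 4 Theory

### 4.1 Overview and Definitions

We state the lower bound first, then the matching upper bound, and then a stronger lower bound for $s>1$. Proofs are in the appendices. The lower bounds use two definitions. The first is a local version of the projective tensor norm [Varopoulos, 1967].

**Definition 4.1** (Kernel norm). A *kernel of order $a$* is a function $T:(\mathbb R^q)^a\to\mathbb R$. It has *range $R$* if it vanishes whenever two arguments are more than $R$ apart. Its norm $\|T\|$ is the infimum of the numbers $N$ with the following property. On every product of $a$ cubes of side 2,
$$T(x_1,\dots,x_a)=\mathbb E\prod_{l=1}^aF_l(x_l)$$
for some random functions $F_l$ on $\mathbb R^q$ with $\mathbb E\prod_l\|F_l\|_s\le N$.

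This norm dominates $\sup|T|$, and it does not increase when arguments are permuted or unused arguments are added. Multiplying independent representations gives $\|TT'\|\le C\|T\|\|T'\|$.

**Definition 4.2** (Diagonal kernel and defect). A *diagonal kernel* is a symmetric kernel of range 2 with $T(x,\dots,x)=1$ for all $x$. If it has order $j$, its *defect* is
$$\Delta(T)=\sum_{r=2}^j\ \sum_\sigma\ \sup_{x_1}\int T(x_{\sigma(1)},\dots,x_{\sigma(j)})^2\,dx_2\cdots dx_r,$$
where $\sigma$ runs over the surjections from $\{1,\dots,j\}$ onto $\{1,\dots,r\}$.

The defect measures how far $T$ is from the indicator that all its arguments coincide. It also counts tuples in which only some arguments coincide.

### 4.2 Minimax Lower Bound

**Theorem 4.1** (Lower bound). *Suppose Assumptions 1 and 2 hold. For every $K\ge2$, $q\ge1$ and $s>0$, we have $R_n\ge cn^{-\rho}$ for all large $n$, with $\rho$ as in (2).*

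The bound carries over to any larger class of point processes that contains the Poisson model. It follows from two propositions. The first converts diagonal kernels into a lower bound.

**Proposition 2** (Reduction). *Suppose Assumptions 1 and 2 hold. For each $n$, let $T_2,\dots,T_K$ be diagonal kernels of orders $2,\dots,K$ with $\|T_j\|\le N_n$ and $\Delta(T_j)\le\Delta_n$. Then, for all large $n$,*
$$R_n\ge c\min\big\{n^{-Ks/q}/N_n,\ (n\Delta_n)^{-1/2}\big\}.$$

The second supplies the kernels.

**Proposition 3** (Kernels). *Let $j\ge2$ and $0<h\le1/2$. There is a diagonal kernel $T$ of order $j$ with $\Delta(T)\le Ch^q$ and*

*(a) $\|T\|\le Ch^{-2\lfloor j/2\rfloor s}$.*

*If $q>2j$, there is also one with $\Delta(T)\le Ch^q$ and*

*(b) $\|T\|\le Ch^{-2s-(j-2)(s+1)/2}$.*

*The constants do not depend on $h$.*

A bump of width $h$ around the diagonal gives the norm bound $Ch^{-js}$. For odd $j$, part (a) saves a full factor $h^{-s}$ without increasing the order of the defect.

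### 4.3 Attainability

**Theorem 4.2** (Upper bound). *Suppose Assumptions 1 and 2 hold, and either $s\le1$ or $s\ge q/(2K)$. The estimator in Algorithm 1 satisfies*
$$\sup_{\theta\in\Theta,\,\eta\in\mathcal H_s}\mathbb E(\hat\theta-\theta)^2\le Cn^{-2\rho}.$$

Hence $R_n\asymp n^{-\rho}$ in these cases. In particular, for every $q$ and $s$, we have $R_n=O(n^{-1/2})$ if and only if $s\ge q/(2K)$.

### 4.4 Smoothness Above One

The restriction on $s$ in Theorem 4.2 cannot be dropped.

**Theorem 4.3.** *Suppose Assumptions 1 and 2 hold, $K\ge4$ is even, and $1<s<q/(2K)$. Put $\sigma=2s+(K-2)(s+1)/2$. Then, for all large $n$,*
$$R_n\ge cn^{-\rho'},\qquad\text{where }\ \rho'=\frac{Ks+\sigma}{q+2\sigma}<\rho.$$

## 5 Examples

Assign distinct scores $v_1,\dots,v_K$ to the levels, put $x_y=\theta v_y+\gamma$, and suppose $0\notin\Theta$. In the first two examples $\Psi_y$ is a fixed function of $x_y$ with nonzero derivative, so only the determinants need checking.

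*Power links.* Let $\Psi_y=x_y^\alpha$, with all $x_y>0$ and $\alpha\notin\{0,1,\dots,K-1\}$. Then $\partial_\gamma^j\Psi_y$ is a nonzero multiple of $x_y^{\alpha-j}$ for $j\le K$, and $\partial_\theta\Psi_y=\alpha(x_y^\alpha-\gamma x_y^{\alpha-1})/\theta$. Both determinants reduce to Vandermonde determinants in $1/x_y$, so Assumption 2 holds.

*Logistic and softplus links.* Let $p_y=1/(1+e^{-x_y})$, and take $\Psi_y=p_y$ or $\Psi_y=\log(1+e^{x_y})$. After division by $\partial_\gamma\Psi_y$, the entry $\partial_\gamma^j\Psi_y$ becomes a polynomial in $p_y$ of exact degree $j-1$, and $\partial_\theta\Psi_y$ becomes $(\operatorname{logit}p_y-\gamma)/\theta$. The first determinant is therefore nonzero. The second is a nonzero multiple of the divided difference of $\operatorname{logit}$ at $p_1,\dots,p_K$. Since
$$\operatorname{logit}^{(K-1)}(p)=(K-2)!\,\{(1-p)^{1-K}+(-1)^Kp^{1-K}\},$$
Assumption 2 holds for all even $K$. It holds for odd $K$ when the $x_y$ share a sign.

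*The log-linear link.* If $\Psi_y=e^{x_y}$, all derivatives in $\gamma$ coincide and Assumption 2 fails. Our lower bounds do not apply.

For a numerical illustration, take $q=2$ and $s=1/10$. The minimax exponents for $K=2,\dots,7$ are $1/6$, $5/24$, $2/7$, $9/28$, $3/8$ and $13/32$. The root-$n$ rate is first reached at $K=10$.

## 6 Discussion

For a categorical target covariate and a nondegenerate link, the smoothness needed for root-$n$ estimation in the Poisson model can be lowered from $q/2$ to $q/(2K)$, and no further. Below this threshold and for $s\le1$, the exponent depends only on $K$, $s$ and $q$.

Our upper bound concerns rates, assumes that $s$ is known, and uses the independence of thinned Poisson processes. The estimator uses many folds, and we have not tuned it for practice. We have not treated vector parameters, and we give no matching upper bound for $1<s<q/(2K)$. Proposition 2 remains valid in that range, so better diagonal kernels would immediately give better lower bounds.

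## Appendix A Proofs for the Estimator

### A.1 Proof of Proposition 1

Fix $(\vartheta,g)$ near $\mathcal D$. The vectors $\partial_\gamma^i\bar\Psi(\vartheta,g)$, $0\le i\le K$, form a basis of $\mathbb R^{K+1}$. Hence there are vectors $\ell_j$, smooth in $(\vartheta,g)$, such that
$$\psi_j(x):=\ell_j^\top\bar\Psi(\vartheta,g+x)=x^j+O(|x|^{K+1}),\qquad0\le j\le K.$$
Here $\ell_0$ is the first coordinate vector, so $\psi_0=1$. By (3), $\ell_K^\top\partial_\theta\bar\Psi(\vartheta,g)=K!\,a_K\ne0$. Set $B_1=\ell_K\ell_0^\top/(K!\,a_K)$. Taylor expansion in $\theta$ gives (4).

For $B_2$, write
$$(x+x')^{K-k}(x-x')^k=\sum_{j=0}^Kb_jx^jx'^{K-j}.$$
Since $k$ is even, $b_0=b_K=1$. Start from $F(x,x')=\sum_jb_j\psi_j(x)\psi_{K-j}(x')$, whose Taylor series begins with this polynomial.

We modify $F$ successively in the degrees $d=K+1,\dots,2K-1$. With $\tau=(x'-x)/x$, the homogeneous part of degree $d$ is $x^dQ(\tau)$ for a polynomial $Q$ of degree at most $d$. The leading terms of the products $\psi_j(x)\psi_{d-j}(x')$, for $d-K\le j\le K$, span
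$$\{x^d(1+\tau)^{d-K}P(\tau):\deg P\le2K-d\}.$$
The power series $(1+\tau)^{d-K}$ is invertible. We can therefore subtract a combination of these products that removes the coefficients of $\tau^0,\dots,\tau^{2K-d}$ from $Q$. This leaves lower degrees unchanged, and the coefficients are smooth in $(\vartheta,g)$.

Take $x=\gamma-g$ and $x'=\gamma'-g$. The surviving monomials of degree $d$ are $x^{d-i}(x'-x)^i$ with $2K-d<i\le d$. Each is bounded by
$$\delta^{d-i}\epsilon^i\le\epsilon^{(d+i)/2}\le\epsilon^K.$$
The Taylor remainder is $O(\delta^{2K})=O(\epsilon^K)$. Adding the part of degree $K$ gives $|F|\le C\delta^{K-k}\epsilon^k$.

Now replace $\bar\Psi(\vartheta,\cdot)$ by $\bar\Psi(\theta,\cdot)$ in $F$, keeping all coefficients fixed. Differentiate in $\theta$ at $\theta=\vartheta$ and $x=x'=0$. Since $\psi_j(0)=0$ for $j\ge1$, only $\psi_K\psi_0$ and $\psi_0\psi_K$ contribute, and the derivative is $2K!\,a_K$. Let $B_2$ be the matrix of $F/(2K!\,a_K)$. Taylor expansion in $\theta$ gives (5).

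Finally, multiply both matrices by a smooth cutoff that equals one near $\mathcal D$. ∎

### A.2 Proof of Theorem 4.2

*Pilot estimates.* The histogram has bias $O(n^{-\min(s,1)/(2q)})$, and its counts have means of order $\sqrt n$. By Poisson tail bounds, the event
$$E=\Big\{\sup_z|\tilde\lambda(z)-\Psi(\theta,\eta(z))|\le n^{-\beta}\Big\}$$
has probability at least $1-C/n$. Its complement contributes $O(1/n)$ to the mean square error, so we condition on a first fold for which $E$ holds.

By Assumption 2, $\Psi$ is an injective immersion on a compact set, so its inverse is Lipschitz. Thus $|\vartheta_0-\theta|\le Cn^{-\beta}$. For large $n$, the interval in Step 2 contains $\theta$, and every iterate is within $2n^{-\beta/2}$ of $\theta$.

*Bias.* Condition also on the current iterate $\vartheta$. Polynomial approximation gives $|\eta-\bar\eta|\le\delta:=Cn^{-s/q}$. Consequently $|\bar\eta-g_I|\le Cn^{-\beta}$ on $I$. Independence of the folds and Taylor's theorem give
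$$\mathbb E\hat B(z)=B(\vartheta,\bar\eta(z))+O(n^{-M\beta}).$$
Since $M\beta\ge1$,
$$\mathbb EU(\vartheta)=m\sum_J\int_J\int_J\bar\Psi(\theta,\eta(z))^\top B(\vartheta,\bar\eta(z))\bar\Psi(\theta,\eta(z'))\,dz\,dz'+O(1/n).$$
If $s\ge q/(2K)$, apply (4). Otherwise $s\le1$, and $\eta$ varies by at most $\epsilon=\delta h^s$ on each $J$, provided the constant in $\delta$ is large enough. By (6), $hn^{1/q}\to\infty$. Hence $\delta^2\le\epsilon$ for large $n$, and (5) applies. In both cases,
$$|\vartheta+\mathbb EU(\vartheta)-\theta|\le Cn^{-\beta/2}|\vartheta-\theta|+Cn^{-Ks/q}h^{ks}+C/n.$$

*Variance.* The contributions $U_I$ of the cubes $I$ to (7) are conditionally independent, and
$$|U_I|\le C\sup_I|\hat B|\sum_{J\subset I}Y_J,\qquad Y_J=m\,|\hat\Lambda(J)|\,|\hat\Lambda'(J)|.$$
We have $\sup_I|\hat\eta|\le CX_1(I)$, so $\sup_I|\hat B|$ has a bounded second moment. It is independent of the $Y_J$.

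The $Y_J$ are independent of each other. The bounds $\mathbb E|\hat\Lambda(J)|\le C/m$ and $\mathbb E|\hat\Lambda(J)|^2\le C/(mn)$ give $\mathbb EY_J\le C/m$ and $\mathbb EY_J^2\le C/n^2$. Hence $\mathbb EU_I^2\le Ch^{-q}/n^2$, and
$$\operatorname{Var}U(\vartheta)\le C/(nh^q).$$

*Iteration.* By the choice of $h$, both $n^{-Ks/q}h^{ks}$ and $(nh^q)^{-1/2}$ are $O(n^{-\rho})$. Projection onto an interval containing $\theta$ does not increase the error. The conditional root mean square errors $e_i$ of $\vartheta_i$ therefore satisfy
$$e_i\le Cn^{-\beta/2}e_{i-1}+Cn^{-\rho}.$$
Since $M\beta/2\ge1/2\ge\rho$, we obtain $e_M\le Cn^{-\rho}$. ∎

## Appendix B Proofs of the Lower Bounds

We compare two priors [Tsybakov, 2009]. Obtaining moment-matched priors from the two parts of a signed measure goes back to Lepski et al. [1999]. Conditioning on a sparse design follows Shen et al. [2020].

### B.1 Fields with a Prescribed Difference of Cumulants

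Write $\kappa_a(\xi)$ for the kernel of joint cumulants of order $a$ of a random function $\xi$. Call $\xi$ *$R$-dependent* if its restrictions to sets more than $R$ apart are independent.

**Lemma B.1.** *Given $D$ and $R$, there is a constant $C$ with the following property. Let $\Phi_1,\dots,\Phi_D$ be symmetric kernels of orders $1,\dots,D$ and range $R$, with $\max_a\|\Phi_a\|\le p\le1/C$. Then there are $C$-dependent random functions $\zeta^0,\zeta^1$ such that:*

1. *$\|\zeta^0\|_s\le C$ and $\|\zeta^1\|_s\le C$.*
2. *On any given cube of side 2, $\zeta^1$ vanishes identically with probability at least $1-Cp$.*
3. *$\kappa_a(\zeta^0)-\kappa_a(\zeta^1)=\Phi_a$ for $a\le D$.*

*Proof.* Take a smooth partition of unity $\chi(\cdot-I)$, $I\in\mathbb Z^q$, with $\chi$ supported in $[-1,1]^q$. Let $\Phi_{a,I}$ be the symmetrization of $\chi(x_1-I)\Phi_a$, so that $\Phi_a=\sum_I\Phi_{a,I}$.

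Insert the partition of unity in the other arguments of $\chi(x_1-I)\Phi_a$. Only boundedly many terms are nonzero. By Definition 4.1, after normalizing the factors, $\Phi_{a,I}$ is an integral of kernels $\operatorname{Sym}(f_1\otimes\dots\otimes f_a)$ against a measure of mass $O(p)$. Here $\|f_l\|_s\le1$, and $f_l$ is supported within distance $R+3$ of $I$.

With independent uniform signs $\varepsilon_l$,
$$\operatorname{Sym}(f_1\otimes\dots\otimes f_a)=\frac1{a!}\,\mathbb E\Big[\varepsilon_1\cdots\varepsilon_a\Big(\sum_l\varepsilon_lf_l\Big)^{\otimes a}\Big].$$
Choose numbers $w_{a,i}$ such that $\sum_{i=1}^Dw_{a,i}\,i^{a'}=1\{a'=a\}$ for $1\le a'\le D$. Replacing a unit mass at $f$ by masses $w_{a,i}$ at the multiples $if$ keeps the moment of order $a$ and removes those of the other orders $1,\dots,D$. Summing over $a$ gives a signed measure $\mu_I$ of total variation $O(p)$ with
$$\int f^{\otimes a}\,d\mu_I=\Phi_{a,I},\qquad 1\le a\le D.$$
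It is carried by functions with $\|f\|_s\le D^2$ that are supported within $R+3$ of $I$. For small $p$, complete its positive and negative parts to probability measures $\mu_I^0$ and $\mu_I^1$ by adding atoms at zero.

Let $J$ be the number of fixed points of a uniform permutation of $D$ letters. It is classical that $\mathbb Ev^J=\sum_{i=0}^D(v-1)^i/i!$, which agrees with $e^{v-1}$ to order $D$ at $v=1$. For $b\in\{0,1\}$, let $\zeta_I^b$ be the sum of $J$ independent draws from $\mu_I^b$. Then $\kappa_a(\zeta_I^b)=\int f^{\otimes a}d\mu_I^b$ for $a\le D$.

Take these functions independently over $I$, and put $\zeta^b=\sum_I\zeta_I^b$. The three claims follow because $J\le D$, the supports have bounded overlap, and cumulants add. ∎

### B.2 Proof of Proposition 2

Fix an interior point $(\theta_0,\gamma_0)$ of $\Theta\times\Gamma$. Put $D=\max\{K,\lceil q/s\rceil\}$ and $T_1=1$, and note that $N_n\ge1$. In Steps 1–3, $\delta$ and $t$ are sufficiently small positive numbers with
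$$tN_n\le\varepsilon_0\delta^K,\tag{8}$$
where $\varepsilon_0\le1$ is a small constant. The constants in these steps do not depend on $\delta$, $t$ or the kernels.

**Step 1: A shift of $\theta$ as a differential operator.** For $r\in\mathbb R^K$, define the constant-coefficient operator
$$\mathcal E_r=\sum_{i=0}^D\frac1{i!}\Big(\sum_{j=1}^Kr_j\partial_\gamma^j\Big)^i.$$
Consider the equation
$$(\mathcal E_r\Psi)(\theta_0,\gamma)=\Psi(\theta_0+t,\gamma).\tag{9}$$
At $t=0$ it is solved by $r=0$. Its Jacobian in $r$ there is the first matrix in the nondegeneracy condition. The implicit function theorem gives a solution that is smooth in $(t,\gamma)$ near $(0,\gamma_0)$ and vanishes at $t=0$. Write it as $r_j(\gamma)$. These functions and their derivatives of any fixed order are $O(t)$.

**Step 2: The priors.** For a random function $\xi$ with $\|\xi\|_s\le C$, define the random symmetric kernels
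$$A_j(x_1,\dots,x_j)=(j-1)!\,\delta^{-j}\,T_j(x_1,\dots,x_j)\sum_{l=1}^jr_j(\gamma_0+\delta\xi(x_l)),\qquad j\le K,$$
and set $A_j=0$ for $j>K$. Given points $x_1,\dots,x_m$ and a kernel $A$ of order $j$, write
$$A[u]=\frac1{j!}\sum_{i_1,\dots,i_j}A(x_{i_1},\dots,x_{i_j})\,u_{i_1}\cdots u_{i_j}.$$
Define kernels $\kappa_a^*(\xi)$ by the identity of formal power series
$$\sum_{a\ge1}\kappa_a^*(\xi)[u]=\log\mathbb E\exp\Big\{\sum_iu_i\xi(x_i)+\sum_jA_j[u]\Big\}.\tag{10}$$
Explicitly, put $A_1'=\xi+A_1$ and $A_j'=A_j$ for $j>1$. With sums over the partitions $\mathcal P$ of $\{1,\dots,a\}$,
$$m_a=\mathbb E\sum_{\mathcal P}\prod_{B\in\mathcal P}A'_{|B|}(x_B),\qquad\kappa_a^*=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{B\in\mathcal P}m_{|B|}(x_B).$$

We seek $\xi^0$ and $\xi^1$ for which $\kappa_a(\xi^0)$ is close to $\kappa_a^*(\xi^1)$. Put $\Phi_a(\xi)=\kappa_a^*(\xi)-\kappa_a(\xi)$ for $a\le D$. This map has three properties.

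(i) *If $\xi$ is $R$-dependent with $R\ge2$, then $\Phi_a(\xi)$ has range $DR$.* A tuple of larger diameter splits into two groups more than $R$ apart. The $T_j$ have range 2, so the expectation in (10) factorizes over the groups. The same is true of the ordinary generating function, so both mixed cumulants vanish.

(ii) *$\|\Phi_a(0)\|\le C\varepsilon_0$.* Indeed, $\Phi_a(0)=A_a^\circ$, where $A_a^\circ$ denotes $A_a$ at $\xi=0$. Now use (8).

(iii) *Suppose $\|\xi\|_s,\|\xi'\|_s\le C$, and on any given cube of side 2 the two functions coincide with probability at least $1-p$. Then $\|\Phi_a(\xi')-\Phi_a(\xi)\|\le C\delta p$.*

To prove (iii), write $A_j=A_j^\circ+\tilde A_j$. Since $\|r_j(\gamma_0+\delta\xi)-r_j(\gamma_0)\|_s\le Ct\delta$, condition (8) gives $\|\tilde A_j\|\le C\delta$. The deterministic terms $A_j^\circ$ factor out of the expectation in (10). Thus $\Phi_a(\xi)-A_a^\circ$ is a fixed polynomial in expectations of products of $\xi$ and the $\tilde A_j$, and every monomial contains at least one $\tilde A_j$.

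Each such expectation has norm at most $C$, or at most $C\delta$ if it contains some $\tilde A_j$. On a given product of cubes, the integrands for $\xi$ and $\xi'$ agree outside an event of probability at most $Dp$. The expectation therefore changes in norm by at most $Cp$ or $C\delta p$, respectively. Replacing the factors of each monomial one at a time proves (iii).

We now build the fields in $D$ layers. Start with $\xi_0^0=\xi_0^1=0$, and interpret $\Phi_a(\xi_{-1}^1)$ as zero. For $i=1,\dots,D$, apply Lemma B.1 to the kernels
$$\Phi_a(\xi_{i-1}^1)-\Phi_a(\xi_{i-2}^1),\qquad a\le D.$$
Take the resulting functions $\zeta_i^b$ independent of the earlier layers, and put $\xi_i^b=\xi_{i-1}^b+\zeta_i^b$.

By (ii), the lemma applies at $i=1$ if $\varepsilon_0$ is small. By (i), (iii) and induction, the kernels at stage $i\ge2$ have bounded range and norm at most $C\delta^{i-1}$. The lemma therefore applies at every stage when $\delta$ is small.

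Write $\xi^b=\xi_D^b$. The cumulant differences telescope to $\kappa_a(\xi^0)-\kappa_a(\xi^1)=\Phi_a(\xi_{D-1}^1)$. One more use of (iii) yields
$$\sup|\kappa_a(\xi^0)-\kappa_a^*(\xi^1)|\le C\delta^D,\qquad a\le D.\tag{11}$$
Both fields are $R$-dependent and satisfy $\|\xi^b\|_s\le C_1$, for fixed constants $R$ and $C_1$.

**Step 3: Labels on a finite set.** Let $\Psi_*=1+\sup_{\Theta\times\Gamma}\sum_y\Psi_y$. Define $\pi_y=\Psi_y/\Psi_*$ for $y\ge1$, and $\pi_0=1-\sum_{y\ge1}\pi_y$. These probabilities are bounded away from zero. They all satisfy (9), because $\mathcal E_r$ is linear and fixes constants.

For $S=\{x_1,\dots,x_m\}$ and $\mathbf y\in\{0,\dots,K\}^m$, put
$$P_S^b(\mathbf y)=\mathbb E\prod_{i=1}^m\pi_{y_i}\big(\theta_0+bt,\gamma_0+\delta\xi^b(x_i)\big).$$
Let $\omega(S)$ be the largest value of $|T_j|$, $2\le j\le K$, on a nonconstant tuple from $S$, with $\omega(S)=0$ if $m=1$. We claim that
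$$|P_S^0(\mathbf y)-P_S^1(\mathbf y)|\le C^m\{t\,\omega(S)+\delta^D\}.\tag{12}$$

Let $F(v)=\prod_i\pi_{y_i}(\theta_0,\gamma_0+v_i)$. Consider the random operator
$$\mathcal A=\sum_{j=1}^K\ \sum_{i_1,\dots,i_j}r_j(\gamma_0+\delta\xi^1(x_{i_1}))\,T_j(x_{i_1},\dots,x_{i_j})\,\partial_{v_{i_1}}\cdots\partial_{v_{i_j}},$$
whose coefficients do not depend on $v$. By (8), its coefficients of order $j$ are $O(\delta^j)$. Writing $\xi^b_S=(\xi^b(x_i))_{i\le m}$, we have
$$\mathbb EF(\delta\xi_S^0)=\sum_{l=0}^D\frac1{l!}\,\mathbb E(\mathcal A^lF)(\delta\xi_S^1)+O(C^m\delta^D).\tag{13}$$
For the Taylor polynomial of $F$ of degree $D$ at zero, (13) follows from (11) and from (10) with $u$ replaced by $\delta u$. This is because moments of order at most $D$ are fixed polynomials in the bounded cumulants. For the Taylor remainder, a derivative of order $d$ at $\delta\xi_S^b$ is $O(C^m\delta^{\max(D+1-d,0)})$, and in (13) it is multiplied by a coefficient of size $O(C^m\delta^d)$. This proves (13).

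Deleting the terms of $\mathcal A$ with nonconstant $(i_1,\dots,i_j)$ changes the right side of (13) by at most $C^mt\,\omega(S)$. Since $T_j=1$ on the diagonal, the remaining operator is
$$\sum_i\sum_jr_j(\gamma_0+\delta\xi^1(x_i))\,\partial_{v_i}^j.$$
Its truncated exponential acts on $F$ as the product of the corresponding operators $\mathcal E_r$, one for each point, up to an error $O(C^mt^{D+1})$. By (9), the expectation of that product is $P_S^1(\mathbf y)$. Since $t\le\delta$, this proves (12).

**Step 4: Comparison of the experiments.** Let $d_n=(\alpha/n)^{1/q}$, where $\alpha\le1$ is chosen below. Set
$$\delta=\min(1,L/C_1)\,d_n^s,\qquad\eta^b(z)=\gamma_0+\delta\xi^b(z/d_n).$$
For large $n$ we have $\eta^b\in\mathcal H_s$ and $\delta^D\le1/n$. Hypothesis $b\in\{0,1\}$ has $\theta=\theta_0+bt$ and nuisance function $\eta^b$.

Generate a Poisson process of intensity $nC_f\Psi_*$ on $[0,1]^q$. Give each point $z$ the label $y$ with probability $\pi_y(\theta,\eta(z))$, independently given $\eta$. From this labeled process one can simulate $X$ without knowing $(\theta,\eta)$. Discard the label 0, keep each other point with probability $f_n(y,z)/C_f$, and draw its location from the uniform distribution on $A_n$ conditioned on $(y,z)$. It therefore suffices to prove the bound for the labeled process.

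Let $Z$ be the unlabeled process in the coordinates $x=z/d_n$. Under both hypotheses it has intensity $\lambda_0=\alpha C_f\Psi_*$ on a cube of volume $n/\alpha$. Join points that are at most $R$ apart. Given $Z$, the labels on different components $S$ are independent, with laws $P_S^b$.

There are $(K+1)^{|S|}$ labelings of $S$, and each has probability at least $c^{|S|}$. By (12) and subadditivity over independent coordinates, the squared Hellinger distance between the two mixtures satisfies
$$\mathsf H^2\le\mathbb E\sum_SC_2^{|S|}\{t^2\omega(S)^2+n^{-2}\},\tag{14}$$
where $C_2\ge1$ does not depend on $\alpha$.

The size of the component of a point added to $Z$ is stochastically dominated by the total progeny $Y$ of a branching process with Poisson offspring of mean $\mu=\lambda_0(2R)^q$ [Meester and Roy, 1996]. For $\mu<1$,
$$\mathbb P(Y=m)=e^{-\mu m}(\mu m)^{m-1}/m!\le e^m\mu^{m-1}.$$
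Fix $\alpha$ so small that $\mathbb EC_2^{KY}<\infty$. If $r\le K$ points are added, the component $S$ of the first is contained in the union of the $r$ components obtained by adding them separately. Hölder's inequality then gives $\mathbb EC_2^{|S|}\le\mathbb EC_2^{KY}$.

Bound $\omega(S)^2$ by the sum of $T_j^2$ over all $j$ and all nonconstant tuples from $S$. The multivariate Mecke equation [Last and Penrose, 2017] states that, for nonnegative $G$,
$$\mathbb E\sum^{\ne}_{x_1,\dots,x_r\in Z}G(x_1,\dots,x_r;Z)=\lambda_0^r\int\mathbb EG(x_1,\dots,x_r;Z\cup\{x_1,\dots,x_r\})\,dx.$$
Apply it to each pattern of coincidences in Definition 4.2, and with $r=1$ to the last term in (14). This gives
$$\mathsf H^2\le C(nt^2\Delta_n+1/n).$$

Take $t=c\min\{n^{-Ks/q}/N_n,(n\Delta_n)^{-1/2}\}$ with $c$ small. Then (8) holds, and for large $n$ the total variation distance between the mixtures is at most $1/2$. Under one of the two hypotheses, any estimator errs by at least $t/2$ with probability at least $1/4$. Hence $R_n\ge t/4$. ∎

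### B.3 Proof of Proposition 3

Fix an even smooth function $\phi:\mathbb R^q\to[0,1]$ that equals one on $[-1,1]^q$ and is supported in $[-2,2]^q$. Put $\phi_h=\phi(\cdot/h)$ and
$$G_H(x_1,\dots,x_j)=\prod_{l<l'}\phi_H(x_l-x_{l'}).$$

We first record a norm bound. Consider finitely many fixed functions $g_e\in C_c^\infty(\mathbb R^q)$, each attached to a pair of indices $(l_e,l_e')$ and a scale $h_e$. Let $d_l$ be the minimum of 1 and the scales attached to the index $l$. Then
$$\Big\|\prod_eg_e\big((x_{l_e}-x_{l_e'})/h_e\big)\Big\|\le C\prod_ld_l^{-s}.\tag{15}$$
Indeed, Fourier inversion writes the kernel as an integral of $\prod_le^{i\langle w_l,x_l\rangle}$ against $\prod_e\hat g_e(\omega_e)$, where $|w_l|\le\sum_e|\omega_e|/d_l$. The real and imaginary parts of $e^{i\langle w,\cdot\rangle}$ have $\|\cdot\|_s$-norm at most $C(1+|w|)^s$. The $\hat g_e$ decay rapidly, which gives (15).

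Let $p$ be the polynomial of degree at most $j-2$ with
$$p(a)=\frac1{a(j-a)},\qquad a=1,\dots,j-1.$$
By uniqueness of interpolation, $p(a)=p(j-a)$ for all real $a$, so its degree is even. With $k_j=2\lfloor j/2\rfloor$, this gives $\deg p\le k_j-2$. This is where parity enters the lower bound.

**Part (a).** Define the bounded symmetric kernel
$$P_h=1-\frac12\sum_{l\ne l'}\{1-\phi_h(x_l-x_{l'})\}\;p\Big(\sum_{i=1}^j\phi_h(x_i-x_l)\Big).$$
It has four properties.

- It equals one on the diagonal.
- It vanishes on a tuple with exactly two distinct values that are at least $2h$ apart. If their multiplicities are $a$ and $j-a$, the sum has $2a(j-a)$ nonzero terms, each equal to $1/\{a(j-a)\}$.
- The difference $P_h-P_{2h}$ vanishes unless two distinct values in the tuple are within $4h$.
- It is a polynomial in the quantities $\phi_h(x_l-x_{l'})$, and each monomial involves at most $2+\deg p\le k_j$ arguments.

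Put $h_\ell=2^\ell h$ and $H_\ell=3^{-\ell}$. Let $\ell^*\ge0$ be the largest index with $2h_{\ell^*}\le H_{\ell^*}$, so that $H_{\ell^*}<12h_{\ell^*}$. Define
$$T=\sum_{\ell=0}^{\ell^*-1}G_{H_\ell}\,(P_{h_\ell}-P_{h_{\ell+1}})+G_{H_{\ell^*}}P_{h_{\ell^*}}.\tag{16}$$
This is a diagonal kernel. The trade between the two scales resembles the truncations used to estimate cubic functionals [Kerkyacharian and Picard, 1996, Robins et al., 2008]. Here it serves to build a prior.

*Norm.* By (15), the term with index $\ell$, including the last one, has norm at most
$$Ch_\ell^{-k_js}H_\ell^{-(j-k_j)s}\le C(3/4)^{\ell s}h^{-k_js},$$
because $k_j\ge2$ and $j-k_j\le1$. Summing over $\ell$ gives $\|T\|\le Ch^{-k_js}$.

*Defect on tuples with two distinct values.* On such a tuple, each cutoff $G_{H_\ell}$ in (16) equals one wherever the factor it multiplies is nonzero. This uses $2h_{\ell+1}\le H_\ell$ for $\ell<\ell^*$, and $2h_{\ell^*}\le H_{\ell^*}$. The sum therefore telescopes to $P_h$. This is bounded and vanishes when the two values are at least $2h$ apart, so the contribution to the defect is at most $Ch^q$.

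*Defect on tuples with $r\ge3$ distinct values.* The term with index $\ell$ is bounded. It vanishes unless all values are within $2H_\ell$ of each other and two distinct values are within $24h_\ell$. For fixed $x_1$, this region has volume at most $C(h_\ell H_\ell)^q$. The $L^2$ norm of $T$ on each such pattern is thus at most
$$C\sum_\ell(2/3)^{\ell q/2}h^{q/2}\le Ch^{q/2}.$$
Hence $\Delta(T)\le Ch^q$.

**Part (b).** Put $H=\sqrt h$, and count multiplicities with affine functions:
$$T=G_H\bigg[1-\frac12\sum_{l\ne l'}\{1-\phi_h(x_l-x_{l'})\}\;p\bigg(\sum_{i=1}^j\frac{\langle x_i-x_{l'},x_l-x_{l'}\rangle}{\langle x_l-x_{l'},x_l-x_{l'}\rangle}\bigg)\bigg].$$
A summand is zero when $x_l=x_{l'}$, so $T$ is a diagonal kernel. On a tuple with two distinct values $x,x'$, the argument of $p$ in each nonzero summand is the multiplicity of $x_l$. Thus $T=G_H\,\phi_h(x-x')$ there, which contributes at most $Ch^q$ to the defect.

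Decompose $1-\phi_h=\sum_{\ell\ge0}(\phi_{h_{\ell+1}}-\phi_{h_\ell})$. On the support of $G_H$, only indices with $h_\ell\le2H$ contribute. In the piece with index $\ell$, put $w=(x_l-x_{l'})/h_\ell$ and $v_i=(x_i-x_{l'})/H$. The argument of $p$ is
$$1+\frac H{h_\ell}\sum_{i\ne l,l'}\frac{\langle v_i,w\rangle}{\langle w,w\rangle},$$
and the piece is supported on $1\le|w|\le4$ and $|v_i|\le2$. Expanding $p$ gives boundedly many products of the form (15), with coefficients $O((H/h_\ell)^{j-2})$. The piece therefore has norm at most
$$C(H/h_\ell)^{j-2}\,h_\ell^{-2s}\,H^{-(j-2)s}.$$
Summing over $\ell$ and adding $\|G_H\|\le CH^{-js}$ gives the bound in (b).

On a pattern with at least three distinct values, the same piece has $L^2$ norm at most $C(H/h_\ell)^{j-2}(h_\ell H)^{q/2}$. Since $q/2>j-2$, these bounds sum to at most $CH^q$. The term $G_H$ satisfies the same bound. As $H^{2q}=h^q$, we conclude that $\Delta(T)\le Ch^q$. ∎

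### B.4 Proofs of Theorems 4.1 and 4.3

Fix $\eta\equiv\gamma_0$. The Kullback–Leibler divergence between the laws at $\theta_0$ and $\theta_0+t$ is at most $Cnt^2$. The two-point bound gives $R_n\ge cn^{-1/2}$, which proves Theorem 4.1 for $s\ge q/(2K)$.

Now let $s<q/(2K)$. Suppose diagonal kernels of orders $2,\dots,K$ are available with norm at most $Ch^{-\sigma}$ and defect at most $Ch^q$, for all small $h$. Proposition 2 gives
$$R_n\ge c\min\{n^{-Ks/q}h^\sigma,\ (nh^q)^{-1/2}\}.$$
The choice $h=n^{-(q-2Ks)/\{q(q+2\sigma)\}}$ tends to zero and equates the two terms. Hence
$$R_n\ge cn^{-(Ks+\sigma)/(q+2\sigma)}.\tag{17}$$
Proposition 3(a) permits $\sigma=ks$, which completes the proof of Theorem 4.1.

In the setting of Theorem 4.3 we have $q>2K$, so Proposition 3(b) permits $\sigma=2s+(K-2)(s+1)/2$. This is smaller than $Ks=ks$, because $s>1$ and $K\ge4$. The ratio $(Ks+\sigma)/(q+2\sigma)$ in (17) is strictly increasing in $\sigma$ when $2Ks<q$. Therefore $\rho'<\rho$. ∎
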